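# When Can a Conjunction Be a Cause?

Claude

*Autonomous unpublished manuscript*

**Abstract.** According to the updated Halpern–Pearl (HP) definition, a cause may have several conjuncts. The sets of variables in a causal network that can form such a cause are characterized exactly, both for general and for binary models. So are the conjuncts that, in general models, can fail to be causes according to the original HP definition. Two published results turn out to be false: that a cause made up of independent variables is a single conjunct, and that every part of a cause according to the updated definition is a cause according to the original one. Deciding whether an event is part of a cause is shown to be $\Sigma_3^P$-complete, even if the network has one edge. If the effect must concern a given variable, then deciding whether a set can be a cause is NP-hard, and trees are the only networks that guarantee single conjuncts whatever inputs are added.

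## 1 Introduction

Can two events be a cause together when neither is a cause alone? According to the original definition of Halpern and Pearl [2001], they cannot [Eiter and Lukasiewicz 2002; Hopkins 2001]. That definition was updated [Halpern and Pearl 2005] in response to an example of Hopkins and Pearl [2003], and Halpern [2008] showed that the update changes the answer. In his example, two scanners record a vote. To see that the scanners matter, we must change another vote, and doing so disturbs both of them. Both must be held in place, so both go into the cause.

Two results suggest that such causes are harmless exceptions.

- **Claim 1** [Halpern 2008, Proposition 3.5]. If no intervention on the other variables can change the values of the variables in a cause, then the cause is a single conjunct.
- **Claim 2** [Halpern 2016, Theorem 2.2.3(c)]. Each conjunct of a cause according to the updated definition is a cause according to the original definition.

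Claim 1 was offered to explain why causes are single conjuncts in the usual examples. It raises a natural question: *exactly which sets of variables in a causal network can form a cause, and what can their members be like?*

I answer this question here. The answer shows that both claims are false, already in binary models with five variables. Besides the mechanism in the scanner example, there is a second source of conjunctions: the contingency may change two variables, one of which affects the other. These are the only two sources. As a result, a set of two or more variables can be a cause if and only if each of its members has a parent outside the set, or there is an edge *anywhere* in the rest of the network. Binary models have a finer criterion. I also determine exactly where in a network Claim 2 can fail.

The second source is powerful. With a single edge, any family of incomparable sets of independent variables can be made the family of causes among those variables, and deciding whether an event is part of a cause becomes $\Sigma_3^P$-complete.

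As in the two claims, these results allow arbitrary effects. If the effect must concern one given variable, then there is no polynomial-time criterion unless P = NP. I do, however, characterize the networks in which causes remain single conjuncts when further inputs are added.

The closest earlier work is that of Halpern [2008]. Aleksandrowicz et al. [2014] showed that checking a given conjunction is $D_2^P$-complete, and checking a single conjunct is $\Sigma_2^P$-complete. Caltais, Lopuhaä-Zwakenberg, and Stoelinga [2026] showed that causes of failure in coherent fault trees are single conjuncts. Their result restricts the equations, whereas mine restrict the network. They restate Claim 2, which is also among the implications collected by Beckers [2021, Theorem 5.5].

Sections 2 and 3 review the definitions and give the counterexamples. Section 4 characterizes conjunctive causes, Section 5 considers their parts, and Section 6 considers a fixed effect variable. Section 7 discusses a repair. The proofs are in the appendix.

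## 2 Causal Models

A *causal model* $M$ has exogenous variables, a finite set $\mathcal V$ of endogenous variables with finite ranges, and an equation for each endogenous variable. It is *binary* if each endogenous variable has two values. A *context* $\vec u$ is a setting of the exogenous variables.

A *network* is a directed acyclic graph $G$ on $\mathcal V$. Say that $M$ is a model *over* $G$ if the equation for each variable depends only on its parents in $G$ and the context. (Nothing changes if every edge must represent real dependence, since we can add a context in which each variable depends on all its parents.) All paths are directed, and $G-\vec X$ is the result of deleting the variables in $\vec X$.

Fix $M$ and $\vec u$. An *intervention* $I$ sets the variables in a set $\mathrm{dom}(I)\subseteq\mathcal V$ to given values. The other variables are *free*, and obey their equations. The unique solution is the *world* $s_I$. I write $I[X\leftarrow t]$ for the intervention that sets $X$ to $t$ and otherwise agrees with $I$.

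By renaming values, I assume throughout that **every variable has the actual value 0**. Two observations are used repeatedly.

**O1.** Setting a free variable to the value that it already has does not change the world.

**O2.** A free variable whose parents are all 0 is 0. Thus, if $V$ is nonzero in $s_I$, there is a path to $V$ (possibly of length 0) that starts at a variable that $I$ sets to a nonzero value and whose other vertices are free.

A variable is *inert* if its equation in context $\vec u$ is the constant 0. An inert variable can be nonzero only if it is set.

## 3 Actual Causes

### 3.1 The definition

Let the effect $\varphi$ be a Boolean combination of events $V=v$ that is true in $(M,\vec u)$. Call a world *good* if it satisfies $\varphi$, and *bad* otherwise. An intervention is good or bad according as its world is. Since a cause must actually occur (condition AC1 of the HP definition), I identify the conjunction $\vec X=\vec 0$ with the set $\vec X$.

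Let $I^0(V)$ be $I(V)$ if $V\in\mathrm{dom}(I)$, and 0 otherwise. For $\vec S\subseteq\mathcal V-\vec X$, the *$\vec X$-test of $I$ on $\vec S$* is the intervention that sets $\vec X$ to $\vec 0$, sets each $V\in\vec S$ to $I^0(V)$, and leaves the other variables free. I just say "test" if $\vec X$ is clear.

**Definition 3.1** [Halpern and Pearl 2005]. An intervention $I$ with $\vec X\subseteq\mathrm{dom}(I)$ is a *witness* for $\vec X$ if

- **AC2(a).** $I$ is bad, and
- **AC2(b).** every $\vec X$-test of $I$ is good.

$\vec X$ is a *weak cause* of $\varphi$ if it has a witness. It is a *cause* of $\varphi$ if, in addition,

- **AC3.** no proper subset of $\vec X$ is a weak cause.

Each member of a cause is *part* of a cause. ∎

This is the usual definition in shorter notation. The intervention $I$ is $[\vec X\leftarrow\vec x',\vec W\leftarrow\vec w]$, where $\vec W=\mathrm{dom}(I)-\vec X$ is the contingency. The tests are the interventions $[\vec X\leftarrow\vec x,\vec W'\leftarrow\vec w,\vec Z'\leftarrow\vec z^*]$, where $\vec W'\subseteq\vec W$, $\vec Z'\subseteq\mathcal V-\vec W$, and $\vec x$ and $\vec z^*$ are actual values. The empty set is never a weak cause, since $I$ is one of its own $\emptyset$-tests.

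The *original* definition requires AC2(b) only for tests on sets that contain all of $\vec W$. Thus, $X$ is an *original cause* if there is a bad intervention $I$ setting $X$ such that $I[X\leftarrow 0]$ is good, and remains good when any of its free variables are set to 0.

### 3.2 Two examples

**Example 3.2.** A leaky boat has a pump and two hatches. If the boat is launched ($A=1$), then the pump runs ($P=1$), unless an open hatch ($H_i=1$) cuts it off. A launched boat sinks ($S=1$) if the pump is off or both hatches are open:

$$P=A\wedge\neg H_1\wedge\neg H_2,\qquad S=A\wedge(\neg P\vee(H_1\wedge H_2)).$$

The context makes $A=H_1=H_2=0$. I claim that $\{H_1,H_2\}$ is a cause of $S=0$.

Setting $A$, $P$, $H_1$, and $H_2$ to 1 sinks the boat. In a test, the hatches are closed, and if $A=1$, then $P=1$ whether it is set or free. So this intervention is a witness.

Suppose that $I$ is a witness for $\{H_1\}$. It does not set $S$, or the test on $\{S\}$ would be bad. So it sets $A$ to 1. If $P=0$ in $s_I$, then the test on $\{A,P\}$ is bad. Otherwise, $I$ sets $H_2$ to 1, and the test on $\{A,H_2\}$ is bad, because the pump is cut off. The argument for $\{H_2\}$ is symmetric.

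Nothing in the model affects the hatches, so Claim 1 is false. ∎

The published proof of Claim 1 moves one conjunct into the contingency. If a test then fails, the proof uses that test to obtain AC2(a) for the conjunct that was moved. But the failed test may set only part of the contingency. Here, $[A\leftarrow1,H_2\leftarrow1]$ is bad only because $P$ is free, and once $P$ is dropped from the contingency, AC2(b) allows it to be set to 0.

**Example 3.3.** Now the boat has one hatch $H$, which does not affect the pump. However, launching the boat trips a breaker ($B=1$), which stops the pump:

$$B=A,\qquad P=A\wedge\neg B,\qquad S=A\wedge(\neg P\vee H).$$

The context makes $A=H=0$, and the effect is $S=0$. As before, setting $A$, $P$, $B$, and $H$ to 1 is a witness for $\{B,H\}$.

A witness for $\{H\}$ would have to set $A$ to 1, and its test on $\{A\}$ is bad. As for $B$, it is not even an original cause. Let $I$ be a bad intervention that sets $B$. If $I$ sets $S$, or sets $H$ to 1, then $I[B\leftarrow0]$ is still bad. Otherwise, $A=1$ and $P=0$ in $s_I$. Then $P$ either is set to 0 already or is free and can be set to 0, and the boat sinks whatever the value of $B$.

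Thus, $\{B,H\}$ is a cause, but $B$ is not an original cause. So Claim 2 is false. ∎

## 4 Characterizing Conjunctive Causes

Given a witness $I$ for $\vec X$, let $\vec W^+_I$ consist of the variables outside $\vec X$ that $I$ sets to nonzero values. The following result replaces Claim 1.

**Proposition 4.1.** *Suppose that $\vec X$ is a cause in a model over $G$, $|\vec X|\ge2$, and $I$ is a witness for $\vec X$. Then at least one of the following holds:*

*(a) there is a path in $G-\vec X$ from one variable in $\vec W^+_I$ to another;*

*(b) each variable in $\vec X$ is the end of a path from $\vec W^+_I$ that has no other vertex in $\vec X$.*

The scanner example is an instance of (b), and Example 3.2 is an instance of (a).

Say that $\vec X$ *can be a cause in $G$* if it is a cause of some effect in some context of some model over $G$. The least that the network must provide for either alternative turns out to be enough.

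**Theorem 4.2.** *A set $\vec X$ with $|\vec X|\ge2$ can be a cause in $G$ iff $G-\vec X$ has an edge or every variable in $\vec X$ has a parent outside $\vec X$.*

The construction for a single edge uses one three-valued variable, and this cannot be avoided. To state the binary criterion, call a pair of edges $A\to B\to C$ a *chain*, and a pair of edges $A\to C\leftarrow B$ a *collider*. (Other edges may be present.) Say that $X\in\vec X$ is

- *exposed* if it has a parent outside $\vec X$;
- *interfering* if it has a child outside $\vec X$ that also has a parent outside $\vec X$.

In the examples, each hatch $H_i$ interferes with the effect of the launch on the pump. The breaker is both exposed and interfering.

**Theorem 4.3.** *A set $\vec X$ with $|\vec X|\ge2$ can be a cause in a binary model over $G$ iff at least one of the following holds:*

*B1. $G-\vec X$ contains a chain or a collider.*

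*B2. Every variable in $\vec X$ is exposed.*

*B3. Every variable in $\vec X$ is interfering.*

*B4. All but one of the variables in $\vec X$ are both exposed and interfering.*

Once there is an edge to spare, independence places no constraint on causes beyond minimality.

**Theorem 4.4.** *Suppose that $G-\vec X$ has an edge. Let $\mathcal F$ be a family of nonempty subsets of $\vec X$, none contained in another. There are a model over $G$, a context in which all the variables in $\vec X$ are inert, and an effect whose causes contained in $\vec X$ are exactly the members of $\mathcal F$. If B1 holds, then the model can be taken to be binary.*

## 5 Parts of Causes

Halpern [2015; 2016] compares the versions of the HP definition in terms of parts of causes. If Claim 2 were true, the update could only remove events from the list of parts of causes. Example 3.3 shows that it can also add them. The next result says exactly where.

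**Theorem 5.1.** *Let $|\vec X|\ge2$, let $X_1\in\vec X$, and let $G_1=G-(\vec X-\{X_1\})$. The following are equivalent.*

*(a) For some model over $G$, context, and effect, $\vec X$ is a cause and $X_1$ is not an original cause.*

*(b) In $G_1$, the variable $X_1$ has a parent, and some proper descendant of $X_1$ has at least two parents.*

In particular, Claim 2 does hold for conjuncts that have no endogenous parents.

Parts of causes also differ from original causes computationally. Assume that ranges are listed explicitly and that equations are given by circuits. Being an original cause is in $\Sigma_2^P$ [Eiter and Lukasiewicz 2002], and being a cause can be decided with two queries to a $\Sigma_2^P$ oracle [Aleksandrowicz et al. 2014]. Being part of a cause is harder than both, unless the polynomial hierarchy collapses.

**Theorem 5.2.** *Deciding whether a given variable is part of a cause of $\varphi$ in $(M,\vec u)$ is $\Sigma_3^P$-complete. It remains so for networks with one edge, and for binary models over networks with two edges.*

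With no edges, Theorem 4.2 shows that all causes are single conjuncts, so the problem is in $\Sigma_2^P$.

## 6 Fixing the Effect Variable

The effects used so far may mention many variables. They can be made primitive by adding a variable $Y$ that is 1 exactly when $\varphi$ is false. A witness for a set not containing $Y$ cannot set $Y$, and a test that sets $Y$ to 0 is good. So the causes among the old variables are unchanged.

This adds edges, however. Suppose instead that both $G$ and $Y$ are given, and that effects may mention only $Y$. By *adding an input* to $G$, I mean adding a new variable with no parents and one child.

**Theorem 6.1.** *If every variable has at most one path to $Y$ in $G$, then, in every model over $G$, every cause of an effect that mentions only $Y$ is a single conjunct. Otherwise, adding at most three inputs to $G$ gives a network over which $Y=0$ can have a cause consisting of two inert variables.*

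Adding inputs preserves uniqueness of paths. Thus, single conjuncts are guaranteed, no matter what inputs are added, exactly when $Y$ and its ancestors form a tree. This accounts for the single conjuncts in many standard examples, such as the forest fire, bogus prevention, and simple voting, whatever the equations.

We might hope for an analogue of Theorem 4.2 for a given $Y$. There is no efficiently checkable one, unless P = NP.

**Theorem 6.2.** *Given $G$, $Y$, and $\vec X$, it is NP-hard to decide whether $\vec X$ can be a cause of an effect that mentions only $Y$ in some model over $G$. This holds even if the variables in $\vec X$ have no parents.*

## 7 Discussion

Both counterexamples come from an asymmetry in AC2(b). A variable outside the contingency may be reset to its actual value, while a variable changed by the contingency may only be released.

Suppose that we strengthen AC2(b) by allowing a test to set *any* variable outside $\vec X$ to 0. Then both claims become true. Lemma A.1 below holds with the same proof, and the bad intervention $J[X_i\leftarrow t]$ that it provides is now itself a witness for $\vec X$, since each of its tests is a test of the witness that we started with. This intervention shows that $X_i$ is an original cause. If $\vec X$ cannot be affected from outside, then, by O1, it is also a witness for $\vec X-\{X_j\}$ for each $j\ne i$, contradicting AC3. Whether the stronger condition fits intuition as well as the present one is a separate matter.

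The results here do not use normality. Since a constant ranking function allows every contingency, the counterexamples and the hardness results carry over to the extended causal models of Halpern [2008]. I do not know whether the problem in Theorem 6.2 is in NP.

## Appendix: Proofs

In the constructions, every variable is binary and inert unless stated otherwise. An effect is specified by saying which worlds are bad; in each case, the actual world is good.

### A.1 Necessary conditions

The first lemma moves a conjunct into the contingency, an idea used in the single-conjunct arguments of Eiter and Lukasiewicz [2002] and Halpern [2008].

**Lemma A.1.** *Let $\vec X$ be a cause with witness $I$, and let $X_i\in\vec X$. There are an $\vec X$-test $J$ of $I$ and a value $t$ such that $J[X_i\leftarrow t]$ is bad.*

**Proof.** By AC3, some $(\vec X-\{X_i\})$-test $K$ of $I$ is bad. Let $t$ be the value of $X_i$ in $s_K$, and let $J=K[X_i\leftarrow0]$. Then $J$ is an $\vec X$-test of $I$, and $J[X_i\leftarrow t]$ has world $s_K$, by O1. ∎

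**Lemma A.2.** *Let $\vec X$ be a cause with a witness $I$ that sets $X_j\in\vec X$ to 0. Then there is a path from $\vec W^+_I$ to $X_j$ with no other vertex in $\vec X$.*

**Proof.** Suppose not. An $(\vec X-\{X_j\})$-test of $I$ either sets $X_j$ to 0 or leaves it free, and in the latter case $X_j=0$, by O2. By O1, the test has the same world as an $\vec X$-test, so it is good. Thus, $I$ is a witness for $\vec X-\{X_j\}$, contradicting AC3. ∎

**Proof of Proposition 4.1.** Suppose that (a) fails. Fix $X_j\in\vec X$, choose $i\ne j$, and let $I'=J[X_i\leftarrow t]$ be the bad intervention given by Lemma A.1. I show that $I'$ is a witness for $\vec X$.

An $\vec X$-test $K$ of $I'$ differs from a test of $I$ only in that it may set some variables in $\vec W^+_I$ to 0. Let $K'$ be the result of freeing these variables, so that $K'$ is an $\vec X$-test of $I$. If a freed variable were nonzero in $s_{K'}$, then O2 would give a path as in (a). So $s_K=s_{K'}$, by O1, and $K$ is good.

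Since $I'$ sets $X_j$ to 0 and $\vec W^+_{I'}\subseteq\vec W^+_I$, Lemma A.2 gives the path to $X_j$ required by (b). ∎

### A.2 Locks

A *lock* is a tuple $\vec L$ of variables with the equations in one of the following rows. It has two distinguished settings $m$ and $q$, and some settings called *traps*.

| $\vec L$ | Equations | $m$ | $q$ | Traps |
|---|---|---|---|---|
| $(B,C)$ | $C=2B$, with range $\{0,1,2\}$ | 11 | 12 | 10, 02 |
| $(A,B,C)$ | $B=A$, $C=B$ | 101 | 100 | 110 |
| $(A,B,C)$ | $C=A\wedge\neg B$ | 111 | 110 | 100 |

The three locks use an edge, a chain, and a collider, respectively. Considering just interventions on $\vec L$ and their $\emptyset$-tests, each lock has two properties.

**L1.** The only intervention that produces $m$ sets all of $\vec L$ to $m$. One of its tests produces $q$, and none produces a trap.

**L2.** Every intervention that produces $q$ has a test that produces a trap.

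For L1, note that $m$ violates the equation of every variable in $\vec L$. The settings produced by the tests are

- 00, 01, 11, and 12 for the first lock;
- 000, 001, 100, 101, and 111 for the second;
- 000, 001, 010, 011, 101, 110, and 111 for the third.

For L2, an intervention producing 12 in the first lock sets $B$ to 1. If it leaves $C$ free, then the test on $\{B,C\}$ produces 10. If it sets $C$, then the test on $\{C\}$ produces 02. In the other two locks, the test on $\{A,C\}$ produces the trap.

**Lemma A.3.** *Let $\vec L$ be a lock, let $\vec X$ and $\vec R$ be disjoint sets of variables outside $\vec L$, and let $\theta(\vec x,\vec r)$ be a Boolean function of their values. Take a world to be bad iff*

- *$\vec L$ is a trap, or*
- *$\vec L=q$ and some variable in $\vec X$ is 1, or*
- *$\vec L=m$ and $\theta$ is true.*

*Then $\vec S\subseteq\vec X$ is a weak cause iff there are settings $\vec x$ and $\vec r$ such that $\vec x$ is 0 outside $\vec S$, $\theta(\vec x,\vec r)$ is true, and $\theta(\vec0,\vec r')$ is false for all $\vec r'\le\vec r$ (coordinatewise).*

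**Proof.** Given such settings, let $I$ set $\vec L$ to $m$, $\vec R$ to $\vec r$, and $\vec S$ as in $\vec x$. Then $I$ is bad. In an $\vec S$-test, $\vec X=\vec0$, $\vec R\le\vec r$, and, by L1, $\vec L$ is not a trap. So every test is good.

Conversely, let $I$ be a witness for $\vec S$. The value of $\vec L$ depends only on the interventions on $\vec L$, and all other variables are inert. If $\vec L$ were a trap in $s_I$, then the test on $\vec L\cap\mathrm{dom}(I)$ would be bad. If $\vec L$ were $q$, then L2 would give a bad test. So $\vec L=m$, and the values $\vec x$ and $\vec r$ in $s_I$ satisfy $\theta$.

If some $X\in\vec X-\vec S$ were 1 in $\vec x$, then, by L1, some test would have $X=1$ and $\vec L=q$, and so be bad. Finally, for each $\vec r'\le\vec r$, some test has $\vec L=m$, $\vec X=\vec0$, and $\vec R=\vec r'$. Since this test is good, $\theta(\vec0,\vec r')$ is false. ∎

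### A.3 The characterizations

**Proof of Theorem 4.4.** Put a lock in $G-\vec X$, using a binary one if B1 holds. Apply Lemma A.3 with $\vec R=\emptyset$, taking $\theta$ to be true iff all the variables in some member of $\mathcal F$ are 1. The weak causes contained in $\vec X$ are the supersets of members of $\mathcal F$. The minimal ones are the members of $\mathcal F$. ∎

**Proof of Theorem 4.2.** Necessity follows from Proposition 4.1. If $G-\vec X$ has an edge, apply Theorem 4.4 with $\mathcal F=\{\vec X\}$.

The remaining case generalizes the scanner example. For each $X_i\in\vec X$, choose a parent $P_i\notin\vec X$, and use the equation $X_i=P_i$. (The $P_i$ need not be distinct.) Take a world to be bad iff every $P_i$ is 1 and some $X_i$ is 1. Setting all these variables to 1 is a witness for $\vec X$. A witness for a subset that omits $X_j$ would have to set every $P_i$ to 1. Its test on the set of all the $P_i$ has $X_j=1$, so is bad. ∎

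**Proof of Theorem 4.3.** Condition B1 suffices by Theorem 4.4. So assume throughout that B1 fails. Call a variable outside $\vec X$ a *leaf* if it has a parent outside $\vec X$, and a *center* otherwise. Each leaf has exactly one parent outside $\vec X$, and that parent is a center. A variable in $\vec X$ is interfering iff it has a leaf as a child.

*Necessity.* Let $\vec X$ be a cause in a binary model, with witness $I$. It suffices to show that if $X_i$ is not interfering and $j\ne i$, then $X_j$ is exposed. For if B2 and B3 both fail, this forces the non-interfering and non-exposed variables all to be one and the same variable, which gives B4.

Take the bad intervention $J[X_i\leftarrow t]$ of Lemma A.1, and let $s$ be its world. Extend it to $I'$ by setting to 1 each free variable of $\vec W^+_I$ that is 1 in $s$. By O1, $s_{I'}=s$. The variables in $\vec E=\vec W^+_I-\mathrm{dom}(I')$ are free in $I'$ and are 0 in $s$.

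Let $K$ be an $\vec X$-test of $I'$. Any variable in $\vec E$ that it sets is set to 0. Freeing these variables gives an $\vec X$-test $K'$ of $I$. I claim that each $V\in\vec E$ is 0 in $s_{K'}$.

If $V$ is a center, this follows from O2. Suppose that $V$ is a leaf with outside parent $A$, and that $V=1$ in $s_{K'}$. Then $A=1$ in $s_{K'}$. Since $A$ is a center, $K'$ sets $A$ to 1, and hence so does $I'$. Since $X_i$ is not interfering, it is not a parent of $V$. So the parents of $V$ have the same values in $s$ as in $s_{K'}$: $A$ is 1 and the rest are 0. Thus, $V=1$ in $s$, a contradiction.

It follows that $s_K=s_{K'}$, so $K$ is good. Thus, $I'$ is a witness for $\vec X$ that sets $X_j$ to 0. By Lemma A.2, $X_j$ is exposed.

*Sufficiency.* For B2, the last construction in the proof of Theorem 4.2 is binary. I treat B3 and B4 together. In case B3, let $\vec Q=\vec X$. In case B4, let $\vec Q=\vec X-\{X_1\}$, where $X_1$ is the exceptional variable.

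For each $X_j\in\vec Q$, choose a child $C_j$ that is a leaf, and let $\vec C$ be the set of chosen leaves. For $C\in\vec C$ with outside parent $A_C$, use the equation

$$C=A_C\wedge\neg\bigvee\{X_j\in\vec Q: C_j=C\}.$$

In case B4 only, also choose an outside parent $P_j$ of each $X_j\in\vec Q$, and use the equation $X_j=P_j$. Let $\vec A$ consist of the variables $A_C$ and those $P_j$ that are not in $\vec C$. The variables in $\vec A$ are inert. The inert variables of $\vec X$ are all of $\vec X$ in case B3, and just $X_1$ in case B4.

Take a world to be bad iff every variable in $\vec A$ is 1 and either some variable in $\vec C$ is 0 or every inert variable of $\vec X$ is 1.

Setting $\vec A\cup\vec C\cup\vec X$ to 1 is bad. In an $\vec X$-test where all of $\vec A$ is 1, each $C\in\vec C$ is 1, whether it is set or free. So every test is good, and $\vec X$ is a weak cause.

Suppose that $I$ is a witness for a subset that omits $X_j$. Then $I$ sets $\vec A$ to 1. No $C\in\vec C$ is 0 in $s_I$, or the test on $\vec A\cup\{C\}$ would be bad. So $I$ sets every inert variable of $\vec X$ to 1. Consider the test on $\vec A\cup\{X_j\}$ if $X_j$ is inert, and on $\vec A$ otherwise.

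If $X_j\notin\vec Q$, then we are in case B4 and $j=1$, so the test is bad. If $X_j\in\vec Q$, then some variable in $\vec C$ is 0 under the test. For otherwise $X_j=1$, either because it is set or because it copies $P_j\in\vec A\cup\vec C$, and this forces $C_j=0$. Again the test is bad, a contradiction. ∎

### A.4 Parts of causes

**Proof of Theorem 5.1.** Suppose that (a) holds, and let $I$ be a witness for $\vec X$. Since $X_1$ is not an original cause, we can get a bad intervention $I'$ from $I[X_1\leftarrow0]$ by setting some free variables (perhaps none) to 0. It has the same $\vec X$-tests as $I$, so it is a witness for $\vec X$. By Lemma A.2, $X_1$ has a parent in $G_1$.

Now suppose that, in $G_1$, no proper descendant of $X_1$ has two parents. By Lemma A.1, there is a good test $J$ of $I$ such that $J_1=J[X_1\leftarrow t]$ is bad. Let $\vec N$ consist of the variables reachable from $X_1$ by a path of positive length whose vertices after $X_1$ are free in $J$. These paths lie in $G_1$.

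Each variable outside $\vec N\cup\{X_1\}$ has the same value in $s_J$ and $s_{J_1}$. Extend $J_1$ to $J_2$ by setting each free variable outside $\vec N$ to this common value. By O1, $J_2$ is bad, and $J_2[X_1\leftarrow0]$ has world $s_J$.

Each variable in $\vec N$ has just one parent in $G_1$, and that parent is in $\vec N\cup\{X_1\}$. Its other parents are in $\vec X$. By induction and O2, all of $\vec N$ is 0 in $s_J$. So setting free variables of $J_2[X_1\leftarrow0]$ to 0 leaves the good world $s_J$ unchanged. Thus, $X_1$ is an original cause, a contradiction. This proves (b).

Conversely, suppose that (b) holds. In $G_1$, let $P$ be a parent of $X_1$, and let

$$X_1=Z_0\to Z_1\to\cdots\to Z_r\to C$$

be a shortest path to a proper descendant with at least two parents. Let $B\neq Z_r$ be another parent of $C$ in $G_1$. Since the path is shortest, $B$ is not on it. By acyclicity, neither is $P$. We may have $B=P$.

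Use the equations $X_1=P$ and $Z_i=Z_{i-1}$. Let $C$ have range $\{0,1,2\}$, with $C=2$ if $B=1$ and $Z_r=0$, and $C=0$ otherwise. Write $\vec X^-$ for $\vec X-\{X_1\}$. Take a world to be bad iff $(B,C)=(0,2)$, or $P=B=1$ and one of the following holds:

- $C=0$;
- $C=2$ and some variable in $\vec X^-$ is 1;
- $C=1$ and every variable in $\vec X^-$ is 1.

Setting $P$, $B$, $C$, and $\vec X$ to 1 is bad. In each test, $Z_r=0$, so $C\in\{1,2B\}$. Since also $\vec X^-=\vec0$, the test is good. So $\vec X$ is a weak cause.

Suppose that $I$ is a witness for a proper subset $\vec S$ of $\vec X$. It does not set $C$ to 2, or the test on $\{C\}$ would be bad. So $(B,C)\neq(0,2)$ in $s_I$, and $I$ sets $P$ and $B$ to 1. It must set $C$ to 1, since otherwise $I^0(C)=0$ and the test on $\{P,B,C\}$ is bad. Hence it sets $\vec X^-$ to 1.

If $X_1\notin\vec S$, then the test on $\{P,B\}$ has $C=0$, so is bad. If $X_1\in\vec S$, choose $X_j\in\vec X^--\vec S$. The test on $\{P,B,X_j\}$ has $C=2$ and $X_j=1$, so is bad. Thus, $\vec X$ is a cause.

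Finally, let $I$ be any bad intervention that sets $X_1$. If $I$ sets $C$, then every variable mentioned in the effect is set or inert, so $I[X_1\leftarrow0]$ is bad. If $C$ is free, then $P=B=1$, and $I[X_1\leftarrow0][C\leftarrow0]$ is bad. So $X_1$ is not an original cause. ∎

**Proof of Theorem 5.2.** For membership, guess a set containing the variable. Whether it is a weak cause, and whether it has a proper subset that is a weak cause, are both $\Sigma_2^P$ questions.

For hardness, I reduce from the $\Sigma_3^P$-complete problem of deciding the truth of $\exists\vec a\,\forall\vec b\,\exists\vec c\,\psi$, where $\psi$ is propositional and the blocks are nonempty [Stockmeyer 1977]. As in Aleksandrowicz et al. [2014], truth values are represented by pairs of variables.

Let $\vec R$ contain a pair $R_p^0,R_p^1$ for each proposition $p$. Let $\vec X$ contain a pair $X_p^0,X_p^1$ for each $p\in\vec a$, and one more variable $X_*$. A setting of some pairs *encodes* a truth assignment if exactly one member of each pair is 1; its superscript gives the truth value. Let $\theta(\vec x,\vec r)$ be true iff one of the following holds:

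1. $\vec x=\vec0$ and $\vec r$ encodes an assignment that satisfies $\psi$.
2. Both members of some pair in $\vec X$ are 1.
3. The pairs in $\vec X$ encode an assignment, and $X_*=1$.
4. The pairs in $\vec X$ and the $\vec a$-pairs in $\vec R$ encode the same assignment, the $\vec b$-pairs encode some assignment, and both members of every $\vec c$-pair are 1.

Take the model of Lemma A.3, with any of the locks. Add a variable $E$, and declare a world also to be bad if $E=1$ and some variable in $\vec L\cup\vec R$ is nonzero. The construction takes polynomial time, and the only edges are those of the lock.

Each $V\in\vec L\cup\vec R$ is a cause by itself, with witness $[V\leftarrow1,E\leftarrow1]$. For $V\in\vec R$, the same intervention is a witness for $\{E\}$. So a cause that contains $X_*$ is a subset of $\vec X$.

A witness $I$ for a subset of $\vec X$ cannot set $E$ to 1. Every bad world has a nonzero variable in $\vec L\cup\vec R$, so the test on $\mathrm{dom}(I)-\vec X$ would be bad. Thus, $E=0$ under such a witness and all its tests, and Lemma A.3 still describes the weak causes contained in $\vec X$. Note that $\theta(\vec0,\vec0)$ is false, and that the setting $\vec x$ in the lemma cannot be $\vec0$.

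By clause 2, with $\vec r=\vec0$, each pair in $\vec X$ is a weak cause. So a cause containing $X_*$ contains no complete pair. A weak cause with no complete pair must use clause 3 or 4. It therefore has the form $\vec S_\alpha$ or $\vec S_\alpha\cup\{X_*\}$, where $\vec S_\alpha=\{X_p^{\alpha(p)}:p\in\vec a\}$ for an assignment $\alpha$ to $\vec a$.

By clause 3, with $\vec r=\vec0$, the set $\vec S_\alpha\cup\{X_*\}$ is always a weak cause. So it is a cause iff $\vec S_\alpha$ is not a weak cause. By clauses 4 and 1, $\vec S_\alpha$ is a weak cause iff there is an assignment $\beta$ to $\vec b$ such that no assignment $\gamma$ to $\vec c$ satisfies $\psi(\alpha,\beta,\gamma)$. Hence $X_*$ is part of a cause iff the quantified formula is true. ∎

### A.5 A fixed effect variable

**Proof of Theorem 6.1.** Suppose that paths to $Y$ are unique, and that $\vec X$ is a cause with $|\vec X|\ge2$ and witness $I$. Call a variable *relevant* if it is $Y$ or an ancestor of $Y$. Let $\vec F$ consist of the relevant variables in $\mathrm{dom}(I)$ whose path to $Y$ contains no other variable of $\mathrm{dom}(I)$. By uniqueness of paths,

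(∗) there is no path from a variable in $\vec F$ to another relevant variable in $\mathrm{dom}(I)$.

Let $I'$ be the restriction of $I$ to $\vec F\cup\vec X$. Every path from a dropped variable to $Y$ meets $\vec F$, so $I'$ is bad.

Given an $\vec X$-test $K$ of $I'$, free the dropped variables that it sets to 0. The result is an $\vec X$-test $K'$ of $I$. By O2 and (∗), the relevant dropped variables are 0 in $s_{K'}$. So $Y$ has the same value under $K$ and $K'$. Thus, $I'$ is a witness for $\vec X$, with $\vec W^+_{I'}\subseteq\vec F$.

Some variable in $\vec X$ is relevant, since otherwise the test of $I$ on $\mathrm{dom}(I)-\vec X$ would be bad. By (∗), both alternatives of Proposition 4.1 fail for $I'$, a contradiction.

Now suppose that some variable has two paths to $Y$. Then there are two distinct paths $\pi$ and $\rho$ from a variable $B$ to a relevant variable $N$ with no common interior vertex. At least one of them, say $\pi$, has interior vertices. Define a model as follows.

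- The interior vertices of $\pi$ have range $\{0,1,2\}$. The first equals $2B$, and the others copy their predecessors. Call the last one $C$.
- If $\rho$ has interior vertices, add an input $D$ to the first. That vertex records the pair $(D,B)$, and the others copy their predecessors. Call the last one $Q$. If $\rho$ is a single edge, let $Q$ abbreviate the pair $(1,B)$, and ignore all mentions of $D$.
- Add inputs $X_1$ and $X_2$ to $N$. Fix a path from $N$ to $Y$, and let its vertices after $N$ copy their predecessors.

Let $N=1$ iff one of the following holds:

1. the second component of $Q$ is 1 and $C=0$, or $Q=(1,0)$ and $C=2$;
2. $Q=(1,1)$, $C=2$, and at least one of $X_1$ and $X_2$ is 1;
3. $Q=(1,1)$, $C=1$, and $X_1=X_2=1$.

The effect is $Y=0$. Setting $X_1$, $X_2$, $B$, $D$, and the interior of $\pi$ to 1 is bad. In each test, $C\in\{1,2B\}$, and $Q$ either is $(0,0)$ or has second component $B$. So clause 1 is false, as are the others, and $\{X_1,X_2\}$ is a weak cause.

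Suppose that $I$ is a witness for $\{X_1\}$. It sets no vertex of the path from $N$ to $Y$, since the test on the last such vertex would be bad. Clause 1 is false in $s_I$, since it would remain true under the test $I[X_1\leftarrow0]$. So $Q=(1,1)$. Moreover, $I$ sets no interior vertex of $\rho$, since the test on the last such vertex would have $Q=(1,1)$ and $C=0$. So $I$ sets $B$ and $D$ to 1.

If $C=2$ in $s_I$, then $I^0(C)$ is 0 or 2, and the test on $\{B,C\}$ or on $\{D,C\}$, respectively, satisfies clause 1. So clause 3 holds in $s_I$. But then the test on $\{B,D,X_2\}$ satisfies clause 2, a contradiction. The argument for $\{X_2\}$ is symmetric. ∎

**Proof of Theorem 6.2.** I reduce from satisfiability. Given a CNF formula with clauses numbered $1,\ldots,n$, where $n\ge1$, let $G$ have the following variables and edges:

- $X_e\to N_e$, $D_e\to N_e$, and $N_e\to Y$, for $e=0,\ldots,n$;
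- $D_0\to C\to N_0$;
- $X_p\to B_p$ and $X_p\to B_{\neg p}$, for each proposition $p$;
- $B_\ell\to N_0$ for each literal $\ell$, and $B_\ell\to N_c$ for each clause $c$ containing $\ell$.

Let $\vec X$ consist of all the variables $X_e$ and $X_p$. They have no parents.

*If $\vec X$ is a cause, then the formula is satisfiable.* Let $I$ be a witness, and let $\vec W=\mathrm{dom}(I)-\vec X$. Each $X\in\vec X$ has a path to $Y$ that avoids $\vec W$. Otherwise, $I[X\leftarrow0]$ would also be a witness, contradicting Lemma A.2. So $\vec W$ contains neither $Y$ nor any $N_e$, and contains at most one of $B_p$ and $B_{\neg p}$. It thus suffices to show that each clause contains a literal $\ell$ with $B_\ell\in\vec W$.

Suppose that clause $c$ does not. Let $\vec S$ consist of $X_c$ and the variables $X_p$ for $p$ occurring in $c$. It omits $X_0$. Let $v$ be the value of $N_c$ in $s_I$. This value is determined by $I^0(D_c)$ and the values that $I$ gives to $\vec S$.

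The intervention $I[X_c\leftarrow0][N_c\leftarrow v]$ is bad. By Lemma A.2, it is not a witness for $\vec X$, so it has a bad $\vec X$-test $K$. The test $K$ leaves $Y$ free. It sets $N_c$ to $v$, since otherwise it would be a test of $I$. For $e\ne c$, let $v_e$ be the value of $N_e$ in $s_K$.

Let $I'$ set $\vec S$ as $I$ does, $D_c$ to $I^0(D_c)$, and $N_e$ to $v_e$ for each $e\ne c$. The parents of $Y$ have the same values under $I'$ as under $K$, so $I'$ is bad.

Consider an $\vec S$-test $J$ of $I'$. If it sets $Y$, then it is good, so assume that it does not. Under $J$, each $N_e$ with $e\ne c$ is $v_e$ or 0, and all the parents of $N_c$ other than $D_c$ are 0. Modify $K$ by treating $D_c$ and $N_c$ as $J$ does, and setting to 0 each $N_e$ with $e\neq c$ that is 0 under $J$. The result is an $\vec X$-test of $I$, so it is good.

In this test too, the parents of $N_c$ other than $D_c$ are 0, because none of them is in $\vec W$. So it gives the parents of $Y$ the same values as $J$ does, and $J$ is good. Thus, $I'$ is a witness for $\vec S$, contradicting AC3.

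*If the formula is satisfiable, then $\vec X$ can be a cause.* Fix a satisfying assignment. Choose a true literal $\ell(c)$ in each clause $c$, and let $\vec B$ be the set of variables $B_{\ell(c)}$. For each proposition $p$, let $F_p$ be the variable $B_\ell$ for the false literal $\ell\in\{p,\neg p\}$, and use the equation $F_p=X_p$. Call the variables $X_0,\ldots,X_n$ and $F_p$ *signals*. Let $C=2D_0$, with range $\{0,1,2\}$.

The value of each $N_e$ is a tuple of *reports*. By its equation, $N_0$ reports the values of $X_0$, $D_0$, $C$, $\vec B$, and all the $F_p$. For $c\ge1$, $N_c$ reports the values of $X_c$, $D_c$, and $B_{\ell(c)}$. Let $Y=1$ iff one of the following holds:

1. $N_0$ reports that $(D_0,C)$ is $(1,0)$ or $(0,2)$.
2. For some $c\ge1$ and $\{e,f\}=\{0,c\}$, $N_e$ reports $B_{\ell(c)}=1$, while $N_f$ reports $B_{\ell(c)}=0$ and $D_f=1$.
3. All reports on $D_0,\ldots,D_n$ and $\vec B$ are 1, and either $C$ is reported to be 2 and some signal to be 1, or $C$ and all the signals are reported to be 1.

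The effect is $Y=0$. Setting $\vec X$, $\vec B$, $C$, and every $D_e$ to 1 is bad. In each test, every $N_e$ is either truthful or all zeros, all signals are 0, and $C\in\{1,2D_0\}$. So none of the three conditions holds, and $\vec X$ is a weak cause.

Suppose that $I$ is a witness for a proper subset $\vec S$ of $\vec X$. The test on $\mathrm{dom}(I)-\vec S$ is good. So $I$ does not set $Y$, and does not set all the $N_e$. For the same reason, conditions 1 and 2, whose truth is unaffected by $\vec X$, are false in $s_I$. Thus, condition 3 holds.

If $I$ sets some $N_e$, then for some $c\ge1$ it sets exactly one of $N_0$ and $N_c$. Call that one $N_e$ and the other $N_f$. Then $I$ sets $D_f$ to 1, and the test on $\{N_e,D_f\}$ satisfies condition 2. So $I$ sets no $N_e$, and hence sets $\vec B$ and every $D_e$ to 1.

If $C=2$ in $s_I$, then L2 gives a test satisfying condition 1. So $C$ and all the signals are 1. Choose $X\in\vec X-\vec S$. Either $I$ sets $X$ to 1, or $X=X_p$ and $I$ sets $F_p$ to 1. The test on that variable together with $\vec B$ and the $D_e$ has $C=2$ and some signal equal to 1. It is bad, a contradiction. So $\vec X$ is a cause. ∎
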